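# Identifying Unreported Quantiles from Multi-Horizon Forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forecaster who reports $K$ equally spaced quantiles determines the predictive distribution function only up to $1/(K+1)$. We ask how much more can be learned when the same $K$ quantiles are forecast optimally at $H$ horizons and the outcome is not observed. We show that levels and horizons multiply. Under regularity conditions on the flow of news, the identified set has width of exact order $1/(KH)$ as long as $\log H$ is at most a constant times $K^2$, and this range cannot be enlarged in general. For many levels, the constant is governed by the Cayley–Moser stopping problem. Its value gives the asymptotically exact identified set when the predictive density at the threshold is not revised. The same rate governs testing. In a Gaussian design, a horizon-dependent bias is detectable from $P$ sequences of forecasts alone exactly when it is at least of order $1/(KH)+P^{-1/2}$.

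## 1 Introduction

Central banks, risk managers and nowcasters often publish a fixed set of quantiles and revise them as the target date approaches. For each target this produces a matrix of forecasts with $K$ quantile levels and $H$ horizons. Fosten, Gutknecht and Pohle (2023) test the optimality of such a matrix by comparing its entries with the outcomes. Outcomes, however, are not always usable. The target may be latent, like the output gap, or it may be unclear which data vintage was being forecast. For mean forecasts, Patton and Timmermann (2012) respond with restrictions that involve the forecasts only.

Optimal quantile forecasts need not be martingales, so it is less clear what the matrix says by itself. One column places the probability of any event $\{y\le x\}$ in an interval of length $1/(K+1)$. The other columns repeat the same levels under different information, and averaging the bounds from any one of them gives another interval of that length. This paper asks whether further horizons nevertheless reveal the quantiles that were never reported, and at what rate.

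Our main result is that $K$ levels at $H$ horizons are worth as much, up to constants, as $KH$ levels at a single horizon. The bounds that achieve this read the matrix at a horizon chosen by a stopping rule. They apply to every outcome variable for which the forecasts are optimal, without any smoothness restriction on that variable. The gain continues until $\log H$ is of order $K^2$.

We give two extensions. The first concerns the constant. For large $K$, each half of the identified set has length at most about $v_{H-1}/(K+1)$, where $v_0=1$ and $v_j=v_{j-1}-v_{j-1}^2/2$. We construct outcomes that attain this bound when the predictive density at $x$ is not revised, and that come close to it in Gaussian models. The second extension finds the order of the smallest bias that any test can detect without outcomes.

In relation to the existing literature, revision-based diagnostics go back to Nordhaus (1987) for means. Augenblick and Rabin (2021) and Foster and Stine (2021) treat event probabilities. The closest recent work is Wilkinson and Ferro (2026), who characterise calibrated forecast sequences as measure-valued martingales and test this property from revisions. In all of these papers the martingale is observed, whereas we see only $K$ quantiles of it at each date. Engelberg, Manski and Williams (2009) derive bounds from coarsely reported distributions at one date. Yang and Zentefis (2024) and Kolotilin and Wolitzky (2024) characterise the laws of one posterior quantile after one signal. Our identified set is of the convex type studied in general by Beresteanu, Molchanov and Molinari (2011), but we know of no earlier result on its size.

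Several ideas are borrowed. A martingale confined between two observed processes is familiar from markets with bid–ask spreads (Jouini and Kallal, 1995). Robert and Rosenbaum (2011) exploit the fact that a discretised price is most informative at the moments when it changes. The sequence $v_j$ comes from Moser (1956), and Stein kernels are a standard tool (see Saumard, 2019).

Section 2 defines the identified set and Section 3 determines the order of its width. Section 4 contains the extensions and Section 5 concludes. All proofs are in the appendix.

## 2 Optimality and the Identified Set

Fix one target, $K\ge1$ and $H\ge2$. The levels are $\tau_k=kd$ for $k=1,\dots,K$, where $d=1/(K+1)$. We index forecasts by the date $n=0,\dots,N$, where $N=H-1$, so that date $n$ corresponds to horizon $H-n$.

Let $\mathcal I_0\subset\dots\subset\mathcal I_N$ be the evaluator's information sets. The forecasts $q_{n,1}<\dots<q_{n,K}$ are $\mathcal I_n$-measurable. In the leading case, $\mathcal I_n$ is generated by the forecasts issued up to date $n$. We condition on $\mathcal I_0$ throughout and so treat it as trivial.

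**Definition 1 (Compatible outcome).** A real random variable $Y$, possibly on an extension of the probability space, is *compatible* with the forecasts if they are optimal for it, that is,
$$\Pr(Y\le q_{n,k}\mid\mathcal I_n)=\tau_k\qquad\text{for all } n,k. \tag{1}$$

By iterated expectations, (1) holds whenever the forecasts are optimal relative to larger, private information sets.

**Definition 2 (Identified set).** For a threshold $x$, the *identified set* is
$$\Theta(x)=\{\Pr(Y\le x): Y\text{ is compatible}\}.$$
Its width is $W(x)=\sup\Theta(x)-\inf\Theta(x)$.

This interval is what an evaluator can learn about the long-horizon predictive probability from optimality and an unlimited record of forecasts without outcomes. Until Subsection 4.2 we suppose that the actual outcome $y$ is compatible. We write
$$p_n=\Pr(y\le x\mid\mathcal I_n),\qquad \Delta_n=p_n-p_{n-1}.$$

Our running example is the **Gaussian design** with parameter $T\in(0,1]$. Let $B$ be a standard Brownian motion and set
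$$y=B_1,\qquad t_n=nT/H,\qquad \mathcal I_n=\sigma(B_{t_1},\dots,B_{t_n}),\qquad q_{n,k}=B_{t_n}+\sigma_nz_k,$$
where $\sigma_n=\sqrt{1-t_n}$ and $z_k=\Phi^{-1}(\tau_k)$. For $T=1$ this is a random walk forecast at horizons $H,\dots,1$. For $T<1$ it is a nowcasting problem in which a share of the variance is never resolved.

## 3 The Width of the Identified Set

### 3.1 Bounds from Stopping Rules

At date $n$, the conditional probability of $\{Y\le x\}$ lies between the observable quantities
$$L_n=d\,\#\{k:q_{n,k}\le x\},\qquad U_n=d\,\big(1+\#\{k:q_{n,k}<x\}\big).$$
For any stopping times $\nu,\nu'\le N$, it follows (Lemma A.1) that
$$\Theta(x)\subset\big[\,\mathrm E L_{\nu'},\ \mathrm E U_\nu\,\big]. \tag{2}$$
The best choice of $\nu$ is found by backward induction from the law of the observables: start at $\overline U_N=U_N$ and set $\overline U_n=\min\{U_n,\mathrm E[\overline U_{n+1}\mid\mathcal I_n]\}$. The lower bound is analogous.

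A common fixed date in (2) gives width $d$, unless a forecast equals $x$. The gain comes from using $U_n$ at a date when some forecast lies just above $x$, and $L_n$ at a date when some forecast lies just below it. Two things need to be shown. Good dates must be found without hindsight, although $p_n$ may stay between two levels for a long time or leave the range that the levels cover. Also, (2) uses only one threshold, so restrictions that link several thresholds must be shown to add nothing to the rate.

### 3.2 Assumptions and Rate of Identification

Let $\varepsilon\in(0,1/4)$ and $M\ge1$ be constants, and put $m=\lfloor H/2\rfloor$.

**A1:** We have $2\varepsilon\le p_0\le1-2\varepsilon$. For $1\le n\le m$, it holds that $\mathrm E[\Delta_n^2\mid\mathcal I_{n-1}]\ge1/(MH)$ on the event $\{\varepsilon\le p_{n-1}\le1-\varepsilon\}$.

**A2:** For $1\le n\le m$, $\Delta_n$ has a conditional density $\psi_n$ given $\mathcal I_{n-1}$, and for almost every $u$,
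$$\mathrm E\big[\Delta_n1\{\Delta_n>u\}\mid\mathcal I_{n-1}\big]\le \frac MH\,\psi_n(u).$$

**A3:** On $[x-1/M,x+1/M]$, $y$ has a density with values in $[1/M,M]$. For all $u>0$,
$$\mathrm E\big[\#\{(n,k):n\ge1,\ |q_{n,k}-y|\le u\}\mid y\big]\le MKHu.$$

Assumption A1 says that news is spread over the horizons. Some such condition is needed, since a repeated forecast adds nothing. It fails, for instance, for a stationary autoregression with a fixed coefficient as $H\to\infty$. Assumption A2 bounds the Stein kernel of the revisions. It allows Lipschitz monotone functions of Gaussian news and excludes revisions on a lattice. Assumption A3 is used only for the lower bound. It says that the forecasts do not cluster at the outcome more than $KH$ evenly spread points would. No Markov or parametric structure is imposed.

The Gaussian design satisfies A1 to A3 for $x$ in any bounded set, with constants free of $K$ and $H$ (Lemma B.3). Below, $c$ and $C$ are positive constants whose values may change. They depend only on $\varepsilon$ and $M$, or only on $T$ in statements about the Gaussian design.

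**Theorem 1.** *The following hold for all $K\ge1$ and $H\ge2$.*

*(i) Under A1 and A2,*
$$W(x)\le C\,r_{K,H},\qquad\text{where } r_{K,H}=\frac1K\Big(\frac1H+e^{-cK^2}\Big).$$

*(ii) Under A3, $W(x)\ge c/(KH)$ unless $x$ is one of the date-0 forecasts.*

*(iii) In the Gaussian design with $T<1$, if $|x|\le1$ and $p_0$ is an odd multiple of $d/2$, then $W(x)\ge cK^{-1}e^{-CK^2}$.*

Thus $W(x)$ is of exact order $1/(KH)$ when $\log H\le cK^2$, and part (iii) shows that this range is correct up to the constant. The exponential term reflects the paths on which no forecast ever crosses $x$.

The assumptions concern only the actual outcome. The conclusion of part (i) is that *every* compatible $Y$ satisfies $|\Pr(Y\le x)-\Pr(y\le x)|\le Cr_{K,H}$. Inverting this inequality bounds the unreported quantiles at the same rate, on any interval where A1 and A2 hold uniformly and the density of $y$ is bounded below.

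## 4 Extensions

### 4.1 The Constant

The constants in the proof of Theorem 1 are crude. To obtain accurate ones, we fix $H$ and let $K$ grow in a location model.

**A4:** We have $\mathcal I_n=\sigma(X_1,\dots,X_n)$, where $(X_1,\dots,X_N)$ has an almost everywhere continuous density and $X_0$ is constant. For each $n$, the error $y-X_n$ is independent of $\mathcal I_n$, with density $\varphi_n$ and quantile function $Q_n$, and $q_{n,k}=X_n+Q_n(\tau_k)$. The density $\varphi_n$ is positive and continuous on an open interval that contains $x-X_n$ almost surely. None of these laws depends on $K$.

Let $f_n=\varphi_n(x-X_n)$ be the predictive density at $x$. Define the random variable $V_0$ by the backward recursion
$$V_N=\frac1{\max_{1\le n\le N}f_n},\qquad V_{n-1}=V_n-\tfrac12f_nV_n^2 .$$
Recall that $v_0=1$ and $v_j=v_{j-1}-v_{j-1}^2/2$. The number $v_j$ is the least expected value obtainable by stopping a sequence of $j$ independent uniform draws (Moser, 1956). Since $1/v_j-1/v_{j-1}=1/(2-v_{j-1})$, we have $v_j\sim2/j$.

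**Theorem 2.** *Assume A4, and let $K\to\infty$ along a sequence on which $(U_0-p_0)/d\to u$. Then*
$$\mathrm E\Big[f_N\min\Big\{\frac u{f_0},V_0\Big\}\Big]\le\liminf\frac{\sup\Theta(x)-p_0}{d}\le\limsup\frac{\sup\Theta(x)-p_0}{d}\le\min\{u,v_N\}.$$
*If $f_0=\dots=f_N$, the limit exists and equals $\min\{u,v_N\}$. The same statements hold for $(p_0-\inf\Theta(x))/d$ when $(p_0-L_0)/d\to u$.*

The case of equality arises, for example, when a central threshold is considered, the news is bounded, and the final error is uniform on a sufficiently wide interval. In that case the two stopping bounds asymptotically exhaust what (1) implies about $\Pr(Y\le x)$.

As an illustration, $v_{11}\approx0.129$. For large $K$, twelve horizons therefore cut the width to at most 26% of its one-horizon value in every model satisfying A4. When the density is revised, the two sides of Theorem 2 can still be close.

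**Corollary 1.** *In the Gaussian design, with $K$ running through the even integers,*
$$\frac{4T}{\arcsin T}\le\liminf_{H\to\infty}\liminf_{K\to\infty}KH\,W(0)\le\limsup_{H\to\infty}\limsup_{K\to\infty}KH\,W(0)\le4 .$$

The left side is about $3.82$ for $T=1/2$, and it is $8/\pi$ for the random walk.

### 4.2 Testing without Outcomes

We now drop the assumption of optimality. Suppose that forecasts are observed for $P$ targets whose forecasting windows do not overlap. The null hypothesis is that each forecast matrix has some compatible outcome, with $\mathcal I_0$ including the data on earlier targets.

Let $\tau_*=\tau_{k_*}$ be a level closest to $1/2$. For each target, take $x$ to be its date-0 forecast at this level. Under the null, (2) gives $\mathrm EL_{\nu'}\le\tau_*\le\mathrm EU_\nu$. Let $\bar L$ and $\bar U$ be the averages of $L_{\nu'}$ and $U_\nu$ over the targets. We reject when
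$$\max\{\bar L-\tau_*,\ \tau_*-\bar U\}>c_{\alpha,P},\qquad c_{\alpha,P}=\sqrt{\log(2/\alpha)/(2P)}. \tag{3}$$
By the Azuma–Hoeffding inequality, this test has level $\alpha$ for any stopping rules fixed in advance. A working model may therefore be used to choose the rules without putting the level at risk.

**Theorem 3.** *In the Gaussian design, suppose that the reported forecasts are $\widehat q_{n,k}=q_{n,k}+b_{n,k}$.*

*(i) If each $b_{n,k}$ is $\mathcal I_n$-measurable and $|b_{n,k}|\le c/(KH)$, then the reported forecasts are exactly optimal for a continuous outcome $y'$ with $|y'-y|\le C/(KH)$.*

*(ii) Let $b_{n,k}=\delta(1-t_n)$ with $|\delta|\le1$, and let the targets be independent. There are stopping rules, not depending on $\delta$, for which test (3) rejects with probability at least $1-\alpha$ whenever $|\delta|\ge C(r_{K,H}+c_{\alpha,P})$.*

Part (i) places every sufficiently small adapted distortion inside the null, so no sample size gives power against it. Moreover, the forecasts in part (ii) are at Kullback–Leibler divergence at most $P\delta^2/2$ from the optimal forecasts of $y+\delta$. By Pinsker's inequality, no level-$\alpha$ test has power above $\alpha+|\delta|\sqrt P/2$. Hence, for $\log H\le cK^2$, the detection boundary is of order
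$$\frac1{KH}+\frac1{\sqrt P}.$$
Reporting only $K$ quantiles costs nothing in rate once $KH$ is of order $\sqrt P$.

## 5 Conclusion

Optimality ties the columns of a quantile forecast matrix together so tightly that its resolution is set by its total number of entries. This holds both for recovering unreported quantiles and for detecting bias without outcomes. The best rate is reached by two moment inequalities evaluated at data-dependent horizons.

Two questions remain open. One is the exact constant when the predictive density is revised, for which we have only the bounds of Theorem 2. The other is how to estimate the stopping rules from data rather than take them from a working model.

# Appendix

Section A collects elementary properties of the identified set. Section B contains the remaining proofs.

## A Properties of the Identified Set

**Lemma A.1.**

*(i) The inclusion (2) holds.*

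*(ii) Let $G:\mathbb R\to[0,1]$ be a nondecreasing random function, jointly measurable with respect to $\mathcal I_N$ and its argument. If $\mathrm E[G(q_{n,k})\mid\mathcal I_n]=\tau_k$ for all $n,k$, then $\mathrm EG(x)\in\Theta(x)$, and this value is attained by a continuous outcome.*

*(iii) Let $x^-\le x\le x^+$ be the forecasts nearest to $x$ on either side among all dates, with value $\mp\infty$ if there is none. Then $W(x)\ge\Pr(x^-<y<x^+)$.*

**Proof of Lemma A.1:** (i) For compatible $Y$, the martingale $\Pr(Y\le x\mid\mathcal I_n)$ lies in $[L_n,U_n]$. Apply optional stopping.

(ii) Interpolate the values of $G$ at the finitely many points $x$ and $q_{n,k}$ by a continuous, piecewise linear distribution function. Draw $Y$ from it conditionally on $\mathcal I_N$.

(iii) Let $F$ be the conditional distribution function of $y$ given $\mathcal I_N$. On $(x^-,x^+)$, replace $F$ by the constant $F(x^-)$ or by the constant $F(x^+)$. Both modifications satisfy the condition in (ii), so $W(x)\ge\mathrm E[F(x^+)-F(x^-)]$. ∎

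By part (ii), restricting to continuous outcomes leaves $\Theta(x)$ unchanged. Statements about its lower end therefore follow from those about its upper end by changing all signs.

## B Proofs of Lemmas and Theorems

We first state three auxiliary lemmas, whose proofs are given at the end of the section.

**Lemma B.1.** *Assume A1 and A2, and let*
$$S_0=\min\{n:|p_n-p_0|\ge\varepsilon/4\}\wedge\lceil H/16\rceil .$$
*There are stopping times $\nu,\nu'$ of the sequence $(p_n)$, with values in $[S_0,m]$, such that*
$$\|U_\nu-p_\nu\|_2+\|p_{\nu'}-L_{\nu'}\|_2\le Cr_{K,H}.$$

**Lemma B.2.** *Let $Z_1,\dots,Z_N$ be independent finite random subsets of $\mathbb R$. Suppose that $Z_n$ has constant intensity $\lambda_n\in(0,1]$ on $[-1,1]$, and that any given subinterval of $[-1,1]$ of length at most one almost surely contains at most one point of $Z_n$. Put $s_N=1$ and $s_{n-1}=s_n-\lambda_ns_n^2/2$, and let $R_0\in[0,s_0]$.*

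*Then there is a nondecreasing function $g$, determined by $Z_1,\dots,Z_N$ and equal to the identity outside $[-1,1]$, such that:*

*(a) $\mathrm Eg(\xi)=R_0$ for $\xi\in[0,R_0]$, and $\mathrm Eg(\xi)=\xi$ for all other $\xi$;*

*(b) $\mathrm E[g(\xi)\mid Z_1,\dots,Z_n]=\xi$ at every point $\xi$ of $Z_n$.*

**Lemma B.3.** *In the Gaussian design, A1 to A3 hold for $|x|\le x_0$ with $\varepsilon,M$ depending only on $T$ and $x_0$. Moreover, with $C_1=6+2/\sqrt T$, for all $n$ and all $u>0$,*
$$\mathrm E\big[\#\{(l,k):l>n,\ |q_{l,k}-y|\le u\}\mid\mathcal I_n,y\big]\le2C_1KHu. \tag{4}$$

We also use the standard shifted small-ball estimate for Brownian motion. If $h$ is absolutely continuous with $h(0)=0$, and $t\le1$, then
$$\Pr\Big(\sup_{s\le t}|B_s-h(s)|\le a\Big)\ge c\exp\Big(-\frac{\pi^2}{8a^2}-\frac12\int_0^th'(s)^2\,ds\Big). \tag{5}$$

**Proof of Theorem 1:** (i) We have $\mathrm Ep_\nu=\mathrm Ep_{\nu'}=p_0$, so the claim follows from (2) and Lemma B.1.

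(ii) Put $w=1/(4MKH)$. One of the intervals $[x-w,x]$ and $[x,x+w]$ contains no date-0 forecast. Otherwise two distinct date-0 forecasts would enclose probability at most $2Mw<d$. Call this interval $I$.

If $y\in I$ and no forecast of a date $n\ge1$ is within $w$ of $y$, then $x^-<y<x^+$. By A3, this event has probability at least $(w/M)(1-MKHw)=3w/(4M)$. Apply Lemma A.1(iii).

(iii) Put $\kappa=\sqrt{1-T}/4$, and consider the event that $|B_t-x(1-\sqrt{1-t})|\le\kappa d$ for all $t\le t_N$. By (5), it has probability at least $ce^{-CK^2}$. On this event, for all $n$ and all $x'$ with $|x'-x|\le\kappa d$,
$$\big|(x'-B_{t_n})/\sigma_n-x\big|\le d/2 .$$
So $\Phi((x'-B_{t_n})/\sigma_n)$ differs from $p_0$ by less than $d/2$, and $x'$ is not a forecast. On the same event, the density of $y$ given the path up to $t_N$ is at least $\phi(2)$ at these points $x'$. Lemma A.1(iii) gives the claim. ∎

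**Proof of Theorem 2:** *Upper bound.* The vector $(p_1,\dots,p_N)$ has a density that does not depend on $K$. By the Riemann–Lebesgue lemma, the variables
$$(U_n-p_n)/d=\lceil p_n/d\rceil-p_n/d,\qquad n=1,\dots,N,$$
converge jointly in law to independent uniforms on $(0,1)$. Stop at the first $n\ge1$ at which this variable is at most $v_{N-n}$. The stopped value is a bounded and almost everywhere continuous function of the vector. Its limiting mean is $v_N$, because $\int_0^1\min\{t,v_{j-1}\}\,dt=v_j$. Applying (2) with this rule, and with $\nu=0$, gives the upper bound.

*Lower bound.* Let $\pi$ be the density of $X=(X_1,\dots,X_N)$. For indices $k_1,\dots,k_N$ in $\{2,\dots,K-2\}$, the conditions
$$q_{n,k_n}<x\le q_{n,k_n+1},\qquad n=1,\dots,N,$$
define a box $\mathcal B$ of values of $X$, with side lengths $\ell_n=Q_n(\tau_{k_n+1})-Q_n(\tau_{k_n})$. To this box we attach three constants:

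- $\ell$, the minimum of $Q_n(\tau_{k+1})-Q_n(\tau_k)$ over $n\ge1$ and $|k-k_n|\le1$;
- $\pi_*$, the infimum of $\pi$ on $\mathcal B$;
- $f_*$, the infimum of $\varphi_N(x+\xi-X_N)$ over $|\xi|\le\ell$ and $X\in\mathcal B$.

Let $D$ be the distance from $x$ to the nearest date-0 forecast at or above $x$. Under the uniform law on $\mathcal B$, the sets $Z_n=\{(q_{n,k}-x)/\ell:1\le k\le K\}$ satisfy the conditions of Lemma B.2 with $\lambda_n=\ell/\ell_n$. Take the function $g$ of that lemma with $R_0=\min\{s_0,D/\ell\}$.

Let $F$ be the conditional distribution function of $y$ given $\mathcal I_N$. For $X\in\mathcal B$, define
$$G(x+\xi)=F(x+\xi)+\frac{\pi_*}{\pi(X)}\,f_*\,\big(\ell g(\xi/\ell)-\xi\big).$$
Outside all boxes, put $G=F$. The coefficient $\pi_*f_*/\pi(X)$ does not exceed the density of $F$ on $[x-\ell,x+\ell]$. Since also $g(-1)\ge-1$ and $g(1)\le1$, the function $G$ is nondecreasing with values in $[0,1]$.

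For any bounded function $\chi$ of $(X_1,\dots,X_n)$, the contribution of $\mathcal B$ to $\mathrm E[\chi\cdot(G-F)(q_{n,k})]$ is
$$\pi_*f_*\ell\int_{\mathcal B}\chi\cdot\big(g(\zeta)-\zeta\big)\,dX,\qquad\zeta=(q_{n,k}-x)/\ell .$$
For $n\ge1$, this vanishes by property (b). For $n=0$, it vanishes by property (a), because $\zeta<0$ or $\zeta\ge R_0$. Lemma A.1(ii) and property (a) now give
$$\sup\Theta(x)-p_0\ge\mathrm E\Big[\frac{\pi_*}{\pi(X)}\,f_*\min\{\ell s_0,D\}\Big],$$
where the integrand is zero outside the boxes.

As $K\to\infty$, almost every $X$ eventually lies in a box, and this box shrinks to $X$. By A4, almost surely,
$$\frac{\pi_*}{\pi(X)}\to1,\qquad f_*\to f_N,\qquad\frac{\ell_n}d\to\frac1{f_n},\qquad\frac\ell d\to V_N,\qquad\frac Dd\to\frac u{f_0}.$$
Hence $\ell s_0/d\to V_0$, and Fatou's lemma gives the lower bound. If all $f_n$ equal $f_0$, then $V_0=v_N/f_0$ and the two bounds agree. ∎

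**Proof of Corollary 1:** For even $K$ we have $u=1/2$ at both ends. The upper bound follows from $v_N\sim2/H$.

For the lower bound, put $\bar f=1/V_N$, $\lambda_n=f_n/\bar f$, $u_n=1/(\bar fV_n)$ and $\Lambda_n=\sum_{l>n}\lambda_l$. Then $u_N=1$ and
$$u_{n-1}-u_n=\frac{\lambda_n}2+\frac{\lambda_n^2}{2(2u_n-\lambda_n)}.$$
In particular, $u_n\ge1+\Lambda_n/2$. The last term is therefore at most
$$\frac{\lambda_n}{2(1+\Lambda_n)}\le\log(1+\Lambda_{n-1})-\log(1+\Lambda_n).$$
Summing over $n$ gives
$$1/V_0\le(1+\log H)\bar f+\tfrac12\sum_{n=1}^Nf_n .$$

In the Gaussian design at $x=0$, we have $\bar f\le f_0\sqrt H$. The sequence $(f_n)$ is a martingale with $\mathrm E[f_Nf_n]=\mathrm Ef_n^2=f_0^2(1-t_n^2)^{-1/2}$. Also $\sum_{n=1}^N(1-t_n^2)^{-1/2}\le(H/T)\arcsin T$. By the Cauchy–Schwarz inequality,
$$\mathrm E\Big[f_N\min\Big\{\frac1{2f_0},V_0\Big\}\Big]\ge\frac{f_0^2}{\mathrm E[f_N(2f_0+1/V_0)]}\ge\Big(2+(1+\log H)\sqrt H+\frac{H\arcsin T}{2T}\Big)^{-1}.$$
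Add the two ends and let $H\to\infty$. ∎

**Proof of Theorem 3:** (i) Put $w=\eta/(KH)$ and suppose that $|b_{n,k}|\le w/8$. We have $\sigma_n\ge H^{-1/2}$, $z_{k+1}-z_k\ge d$ and $|z_k|\le2K$. Together with (4), this shows that for a small enough $\eta=\eta(T)$:

1. Reported forecasts of the same date are more than $2w$ apart.
2. On $[q_{n,k}-3w,q_{n,k}+3w]$, the density of $y$ given $\mathcal I_n$ lies in $[f_{n,k},2f_{n,k}]$, where $f_{n,k}$ is its minimum there.
3. Given $\mathcal I_n$ and $y$, the probability that some reported forecast of a date after $n$ is within $2w$ of $y$ is at most $1/32$.

Let $E_{n,k}$ be the event that $|y-\widehat q_{n,k}|\le w$ and no reported forecast of a later date is within $2w$ of $y$. These events are pairwise disjoint. On $E_{n,k}$ we shall sometimes replace $y$ by its reflection $2\widehat q_{n,k}-y$. Such a reflection moves the outcome by at most $2w$. It crosses no other reported forecast of date $n$ and none of a later date.

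Choose the reflections backwards in $n$. Let $\tilde y$ be the outcome after the reflections for dates later than $n$, and put
$$e_{n,k}=\Pr(\tilde y\le\widehat q_{n,k}\mid\mathcal I_n)-\tau_k .$$
The distortion $b_{n,k}$ contributes at most $2f_{n,k}\cdot w/8$ to $|e_{n,k}|$. A reflection for a later date can cross $\widehat q_{n,k}$ only if $|y-\widehat q_{n,k}|\le2w$ and a later reported forecast is within $w$ of $y$. By facts 2 and 3, this contributes at most $2f_{n,k}\cdot4w/32$. Hence $|e_{n,k}|\le f_{n,k}w/2$.

By the same facts, each of the events $E_{n,k}\cap\{y<\widehat q_{n,k}\}$ and $E_{n,k}\cap\{y>\widehat q_{n,k}\}$ has conditional probability at least $\frac{31}{32}f_{n,k}w$ given $\mathcal I_n$. Use the first event if $e_{n,k}>0$ and the second otherwise. On it, reflect with probability $|e_{n,k}|$ divided by its conditional probability, using independent randomisation. This makes (1) exact for $(n,k)$, and the reflections for earlier dates preserve it. The final outcome $y'$ has a density and satisfies $|y'-y|\le2w$.

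(ii) Put $X_t=B_t-\delta t$ and $z_*=z_{k_*}$, and define
$$\zeta_t=\frac{z_*-X_t}{\sqrt{1-t}},\qquad p(t)=\Phi(\zeta_t).$$
The values $X_{t_n}=\widehat q_{n,k_*}-\widehat q_{0,k_*}+(1-\sigma_n)z_*$ are observable. The quantities $p(t_n)$, $L_n$ and $U_n$ are the same functions of $X_{t_n}$ for every $\delta$. Apply the rules of Lemma B.3 and Lemma B.1 for the case $\delta=0$ to the sequence $p(t_n)$. Their constants are uniform in $K$, since $\tau_*\in[1/3,2/3]$.

The likelihood ratio of $X$ relative to $\delta=0$ has second moment at most $e^{\delta^2}$. By the Cauchy–Schwarz inequality,
$$\mathrm E_\delta[U_\nu-p(t_\nu)]+\mathrm E_\delta[p(t_{\nu'})-L_{\nu'}]\le Cr_{K,H}.$$
Itô's formula gives
$$\mathrm E_\delta\,p(t_\nu)-\tau_*=\delta\,\mathrm E_\delta\int_0^{t_\nu}\frac{\phi(\zeta_t)}{\sqrt{1-t}}\,dt,$$
and likewise for $\nu'$. By (5), with probability at least $c$ we have $|p(t)-\tau_*|<\varepsilon/4$ for all $t\le T/16$. On this event $t_{S_0}\ge T/16$, so the expected integral is at least $c$.

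Thus $\mathrm E_\delta L_{\nu'}-\tau_*\ge c\delta-Cr_{K,H}$ for $\delta>0$, and $\tau_*-\mathrm E_\delta U_\nu\ge c|\delta|-Cr_{K,H}$ for $\delta<0$. Once this margin exceeds $2c_{\alpha,P}$, Hoeffding's inequality gives the stated power. ∎

**Proof of Lemma B.1:** Assumptions A1 and A2 are invariant under $p_n\mapsto1-p_n$, so it suffices to construct $\nu$. Write $\gamma(p)=d\lceil p/d\rceil-p$. For $1\le n\le m$, the variable $p_n$ has a density, so $U_n-p_n=\gamma(p_n)<d$ almost surely.

*Step 1: consequences of A2.* For a nondecreasing absolutely continuous function $h$, write $h(\Delta_n)=h(-1)+\int_{-1}^1h'(u)1\{\Delta_n>u\}\,du$. Since $\Delta_n$ is conditionally centred, A2 gives
$$\mathrm E[\Delta_nh(\Delta_n)\mid\mathcal I_{n-1}]\le\frac MH\,\mathrm E[h'(\Delta_n)\mid\mathcal I_{n-1}]. \tag{6}$$
Taking $h(u)=\lambda e^{\lambda u}$ and integrating the resulting differential inequality gives $\mathrm E[e^{\lambda\Delta_n}\mid\mathcal I_{n-1}]\le e^{M\lambda^2/(2H)}$ for all real $\lambda$. Call $|\Delta_n|>H^{-1/4}$ a *jump*. The probability of a jump by date $m$ is at most $He^{-\sqrt H/(2M)}\le CH^{-2}$.

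*Step 2: the martingale cannot travel far while avoiding small gaps.* Let $0<\theta\le d$. Let $S\le\rho\le m$ be stopping times with $\gamma(p_n)\ge\theta$ for $S<n<\rho$. We claim that
$$\mathrm E\big[(|p_\rho-p_S|-d)_+^2\mid\mathcal I_S\big]\le\frac{2Md}{H\theta}. \tag{7}$$

Let $\Psi$ be the convex function with $\Psi(p_S)=\Psi'(p_S)=0$ and $\Psi''=1\{\gamma<\theta\}$. An interval of length $u$ meets $\{\gamma<\theta\}$ in measure at least $(\theta/d)(u-d)_+$. Hence
$$\Psi(p)\ge\frac\theta{2d}\,(|p-p_S|-d)_+^2 .$$
By convexity, $\Psi(p_n)-\Psi(p_{n-1})\le\Delta_n\Psi'(p_{n-1}+\Delta_n)$. Applying (6) and summing,
$$\mathrm E[\Psi(p_\rho)\mid\mathcal I_S]\le\frac MH\,\mathrm E\Big[\sum_{S<n\le\rho}1\{\gamma(p_n)<\theta\}\,\Big|\,\mathcal I_S\Big]\le\frac MH .$$
This proves (7).

*Step 3: the rule.* Put
$$A=\frac{2^{21}M^2}{\varepsilon^2},\qquad J=\min\Big\{\big\lceil\sqrt{\log_2H}\,\big\rceil,\ \Big\lfloor\frac{\varepsilon K}{16M}\Big\rfloor\Big\}.$$
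If $J=0$, or if $H$ is below a constant depending on $\varepsilon$ and $M$, then $\nu=S_0$ suffices because $\gamma<d$. Otherwise define, for $0\le j<J$,
$$\theta_j=\frac{Ad\,2^{j^2}}H,\qquad a_j=d+\frac\varepsilon8\,2^{-j},\qquad\beta_j=MH\Big(2d^2+\frac{4M}A2^{-j^2}\Big),\qquad l_j=(4j+5)\lceil2\beta_j\rceil .$$
We have $\sum_{j<J}(4j+5)\le5J^2$ and $\sum_{j\ge0}(4j+5)2^{-j^2}<11$. For large $H$, it follows that
$$\lceil H/16\rceil+\sum_{j<J}l_j\le\lceil H/16\rceil+5J^2+20MJ^2d^2H+88M^2H/A<m, \tag{8}$$
$$\varepsilon/4+\sum_{j<J}a_j+(J+1)H^{-1/4}\le\varepsilon. \tag{9}$$

If a jump has occurred by $S_0$, stop at $S_0$. Otherwise start stage 0. For a stage $j$ starting at $S_j$, let $\rho_j$ be the first $n>S_j$ with
$$\gamma(p_n)<\theta_j\qquad\text{or}\qquad|p_n-p_{S_j}|\ge a_j,$$
capped at $m$. Set $S_{j+1}=\rho_j\wedge(S_j+l_j)$. The stage *succeeds* if $\gamma(p_{S_{j+1}})<\theta_j$. Stop at $S_{j+1}$ if the stage succeeds, if a jump has occurred, or if $j=J-1$. Otherwise start stage $j+1$.

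By (8), $S_j+l_j<m$. By (9), whenever stage $j$ starts, $p_n\in[\varepsilon,1-\varepsilon]$ for $S_j\le n<\rho_j$.

*Step 4: the failure probability of a stage.* Condition on $\mathcal I_{S_j}$, on the event that stage $j$ starts. If $\theta_j>d$, the stage succeeds at once. Otherwise (7) and Markov's inequality give
$$\Pr\big(|p_{\rho_j}-p_{S_j}|\ge a_j\mid\mathcal I_{S_j}\big)\le\frac{128M}{A\varepsilon^2}\,2^{2j-j^2}\le2^{-4j-5}.$$

Next, let $S=(S_j+i)\wedge\rho_j$ for an integer $i\ge0$. By A1, orthogonality of martingale increments and (7),
$$\mathrm E[\rho_j-S\mid\mathcal I_S]\le MH\,\mathrm E[(p_{\rho_j}-p_S)^2\mid\mathcal I_S]\le\beta_j .$$
So each successive block of $\lceil2\beta_j\rceil$ dates passes without reaching $\rho_j$ with conditional probability at most $1/2$. This gives $\Pr(\rho_j>S_j+l_j\mid\mathcal I_{S_j})\le2^{-4j-5}$.

Failure requires one of these two events, so its conditional probability is at most $16^{-(j+1)}$.

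*Step 5: conclusion.* The first $j$ stages all start and fail with probability at most $4^{-j(j+1)}$. Therefore
$$\mathrm E\gamma(p_\nu)^2\le\sum_{j<J}\theta_j^2\,4^{-j(j+1)}+d^2\big(4^{-J^2}+CH^{-2}\big).$$
The sum is at most $\frac43A^2d^2/H^2$. The definition of $J$ gives $4^{-J^2}\le H^{-2}+Ce^{-2cK^2}$, which completes the proof. ∎

**Proof of Lemma B.2:** A *plateau function* on $[a,b]$ equals a constant in $[a,b]$ on that interval and equals the identity elsewhere. Such a function is nondecreasing. Using independent auxiliary coins, we construct plateau functions $g_0,\dots,g_N$ with three properties:

- the interval of $g_n$ contains 0 and has length at most $s_n$;
- $g_n(\xi)=\xi$ at all points of $Z_n$;
- for every $\xi$, $(g_n(\xi))_n$ is a martingale for the filtration generated by the sets and the coins.

Let $g_0$ have value $R_0$ on $[0,R_0]$. The function $g=\mathrm E[g_N\mid Z_1,\dots,Z_N]$ will then satisfy the lemma.

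Suppose that $g_{n-1}$ has interval $[a,b]$. First use a coin to replace its plateau value by $a$ or $b$, preserving the mean. The two cases are mirror images, so suppose that the value is $b$. Translate so that the interval is $[0,R]$ and the value is $R$, where $R\le s_{n-1}$. If $R=0$, keep the function unchanged.

Otherwise write $\lambda=\lambda_n$. The map $s\mapsto s-\lambda s^2/2$ is increasing on $[0,1]$, so there is $R'\in[R,s_n]$ with
$$R'-\lambda R'^2/2=R .$$
The interval $[0,R']$ contains the original origin and has length at most one. It therefore contains at most one point $\zeta$ of $Z_n$, with sub-probability density $\lambda$. For $0\le\zeta<R'$, define
$$e(\zeta)=\frac{R-\lambda\zeta^2/2}{1-\lambda\zeta}.$$
Then
$$e(\zeta)-\zeta=\frac{R-(\zeta-\lambda\zeta^2/2)}{1-\lambda\zeta}>0,\qquad e'(\zeta)=\frac{\lambda\,(e(\zeta)-\zeta)}{1-\lambda\zeta}>0,$$
and $e$ increases from $R$ at $0$ to the limit $R'$ at $R'$.

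If $[0,R']$ contains no point of $Z_n$, let $g_n$ have value $R'$ on $[0,R']$. If it contains the point $\zeta$, let $g_n$ have value $\zeta$ on $[0,e(\zeta)]$. In both cases the new interval contains the old one and has length at most $s_n$, and $g_n$ fixes every point of $Z_n$.

It remains to check the mean of $g_n(\xi)$, conditional on the past and the coin. Outside $[0,R')$, the old and new functions are both the identity. For $\xi\in[0,R]$, the mean is
$$(1-\lambda R')R'+\lambda\int_0^{R'}\zeta\,d\zeta=R .$$
For $\xi\in(R,R')$, put $z=e^{-1}(\xi)$. Compared with the previous case, the value changes from $\zeta$ to $\xi$ exactly when $\zeta<z$. The mean is therefore
$$R+\lambda\int_0^z(\xi-\zeta)\,d\zeta=R+\lambda z\xi-\lambda z^2/2=\xi,$$
where the last equality is the equation $e(z)=\xi$. ∎

**Proof of Lemma B.3:** For $1\le n\le m$, we have $\sigma_n^2\ge1/2$. Given $\mathcal I_{n-1}$, we can write $\Delta_n=h(Z)$ with $Z$ standard normal and
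$$h(z)=\Phi\Big(\frac{x-B_{t_{n-1}}+z\sqrt{T/H}}{\sigma_n}\Big)-p_{n-1}.$$
Choose $\varepsilon<1/4$ with $2\varepsilon\le\Phi(-x_0)$. If $p_{n-1}\in[\varepsilon,1-\varepsilon]$, then $h'\ge cH^{-1/2}$ on $[-1,1]$. This gives A1.

We also have $0<h'\le H^{-1/2}$ everywhere. So $z\mapsto H^{-1/2}z-h(z)$ is nondecreasing, and its value at $Z$ has nonnegative covariance with $1\{Z>z\}$. Hence
$$\mathrm E[h(Z)1\{Z>z\}]\le H^{-1/2}\phi(z)\le H^{-1}\frac{\phi(z)}{h'(z)}=H^{-1}\psi_n(h(z)).$$
For $u$ outside the range of $h$, the left side of A2 is zero. This gives A2.

For (4), condition on $\mathcal I_n$ and $y$, and let $l>n$. Then $B_{t_l}$ is normal with inverse variance $(t_l-t_n)^{-1}+\sigma_l^{-2}$. The offsets $\sigma_lz_k$ are at least $\sigma_ld$ apart. The sum of a unimodal probability density over points at least $a$ apart is at most its maximum plus $1/a$. So the conditional densities of $q_{l,1},\dots,q_{l,K}$ sum to at most
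$$(t_l-t_n)^{-1/2}+(K+2)/\sigma_l .$$
Since $\sum_{l>n}(t_l-t_n)^{-1/2}\le2H/\sqrt T$ and $\sum_l\sigma_l^{-1}\le2H$, integrating over $[y-u,y+u]$ gives (4). The case $n=0$, together with the fact that $y$ is standard normal, gives A3. ∎
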